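# MULTIPLIER FEEDBACK CANNOT STABILIZE LARGE RANDOM GAMES WITH PARTLY OPPOSED PAYOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner with a budget can oscillate, and the usual cure is to damp its Lagrange multiplier or add a proportional term. Recent experiments find that both remedies work in most feasible random games with eight actions and independent payoffs. We determine what happens as the number of actions $K$ grows. For every payoff correlation $-1<\rho<0$ we prove that both fail: at any fixed step size and gain, a run converges with probability at most $K^{-2|\rho|/(1-|\rho|)+o(1)}$. Outside an event of that probability, every equilibrium is unstable under every multiplier rule with a bounded number of states and gains up to $\log K$, even one tuned to the game. The exponent in this statement is sharp. The failure is confined to this interval: with binding budgets, a proportional term has a stable equilibrium with probability tending to one at $\rho=-1$ and at every $\rho\ge0$. The main tool is a superexponential bound on the probability that low-rank feedback stabilizes a weighted non-normal Gaussian matrix.

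## 1 INTRODUCTION

Primal-dual learners enforce a budget by adjusting a price, the Lagrange multiplier. Because the price responds to accumulated spending, it can drive lasting oscillations. Practitioners therefore treat the multiplier as a controller and improve its feedback law, leaving the strategy update alone (Stooke et al., 2020).

Anonymous (2027) measures this instability over Gaussian two-player games and reports that damping or a proportional term restores convergence in most feasible games. Those remedy experiments use eight actions and independent payoffs, and the accompanying proofs do not cover the remedies. We ask three questions. (1) Do the remedies survive in large games? (2) Where they fail, would a better multiplier rule succeed? (3) At which payoff correlations does the proportional term have an equilibrium to converge to?

We make three contributions. (1) **An impossibility theorem:** For $-1<\rho<0$ the converged fraction tends to zero under both remedies. Tuned rules of bounded order do not even improve the exponent of the probability that a stable equilibrium exists (Theorem 1). (2) **The large-game regime diagram:** The probability that the proportional term has a stable equilibrium tends to one on $\{-1\}\cup[0,1]$ and to zero on $(-1,0)$ (Theorem 2). The experiments at $\rho=0$ thus sit exactly on a phase boundary. (3) **A random matrix bound:** A large game can have exponentially many equilibria, and a remedy needs to stabilize only one. We show that the chance of stabilizing any given one is smaller than every exponential in its support size (Proposition 1).

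## 2 Related Work

One thread studies random games without budgets. Galla & Farmer (2013) chart learning regimes by simulation and statistical physics. Rinott & Scarsini (2000) show that pure equilibria disappear under negative correlation and multiply under positive correlation. Bárány et al. (2007) find small-support equilibria for independent payoffs, and our proof at $\rho=0$ adapts their second-moment approach. Berg & Weigt (1999) and McLennan & Berg (2005) find exponentially many mixed equilibria. Without feedback these can be dismissed, since volume preservation prevents them from attracting (Vlatakis-Gkaragkounis et al., 2020). Both remedies contract volume, so that argument no longer applies.

A second thread studies feedback. Centorrino et al. (2026) prove convergence of PID multipliers in convex optimization. Wang & Chizat (2023) show that low-rank dissipation generically gives local stability in zero-sum games, and our case $\rho=-1$ applies their criterion. Hart & Mas-Colell (2003) and Toonsi & Shamma (2023) construct games that defeat uncoupled dynamics. Our obstruction holds in typical games and lets the multiplier rule know the game.

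A third thread counts stable equilibria of random systems. Closest in method are Ben Arous et al. (2021), who combine the Kac–Rice formula with spectral large deviations in the line of Ben Arous & Zeitouni (1998). These rest on explicit eigenvalue densities, which are not available once strategy weights and feedback enter the matrix. We use instead the integral behind Bode's (1945) sensitivity formula. The idea that Gaussian noise regularizes determinants is from Śniady (2002), and expanding determinants by row distances is standard (Tao & Vu, 2010).

## 3 Preliminaries

Two players have payoff matrices $A,B\in\mathbb R^{K\times K}$ and mixed strategies $x,y$. Player 1 has costs $c_x$ and budget $d_x$. Its net cost is $a=c_x-d_x\mathbf 1$, so its violation is $a\cdot x$. Player 2 has net cost $b$. Let $\Pi$ clip to $[0,\lambda_{\max}]$, where $\lambda_{\max}$ is fixed and finite. The multiplier-first update of Anonymous (2027) is

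$$\lambda_{t+1}=\Pi\big(\lambda_t+\tau\eta(a\cdot x_t-\delta\lambda_t)\big),\qquad x_{t+1,i}\propto x_{t,i}\exp\big(\eta[(Ay_t)_i-\Pi(\lambda_{t+1}+k_p\,a\cdot x_t)\,a_i]\big),\tag{1}$$

and likewise for $y$ with multiplier $\mu$ and payoffs $B^\top x$. Here $\eta,\tau>0$. The damping rate $\delta\ge0$ and proportional gain $k_p\ge0$ are alternatives, so $k_p\delta=0$, and we assume $\tau\eta\delta\le1$. The plain learner has $k_p=\delta=0$.

A state $(x,y,\lambda,\mu)$ is an **equilibrium** if $x$ uses only maximizers of $Ay-\lambda a$, $y$ uses only maximizers of $B^\top x-\mu b$, and

$$a\cdot x=\delta\lambda,\quad\text{or}\quad\lambda=0,\ a\cdot x<0,\quad\text{or}\quad\lambda=\lambda_{\max},\ a\cdot x>\delta\lambda,\tag{2}$$

with the same condition for $\mu$. It is **strict** if all maximizers are used and the first alternative occurs only with the multiplier strictly inside its bounds.

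Let $S,T$ be the supports, and put $\Sigma_x=\operatorname{diag}(x)-xx^\top$. In the small-step limit, sum-zero deviations $\xi\in\mathbb R^S$ and $\psi\in\mathbb R^T$ obey

$$\dot\xi=\Sigma_x(A\psi-a\nu_1),\qquad\dot\psi=\Sigma_y(B^\top\xi-b\nu_2),\tag{3}$$

where $\nu_1,\nu_2$ are the price deviations. Under (1), a multiplier held at a bound gives $\nu_1=0$. An interior multiplier with deviation $h$ gives $\dot h=\tau(a\cdot\xi-\delta h)$ and $\nu_1=h+k_p\,a\cdot\xi$.

A strict equilibrium is **stable** if all eigenvalues of this linear system have negative real part. It then attracts nearby runs of (1) geometrically for small $\eta$. An eigenvalue is **unstable** if its real part is positive, and we count with multiplicity.

## 4 Methodology

### 4.1 Random constrained games and what counts as a remedy

We use the ensemble of Anonymous (2027). The pairs $(A_{ij},B_{ij})$ are independent standard Gaussian pairs with correlation $\rho$. Costs are independent and uniform on $[0.5,1.5]$, and each budget is $\zeta$ times that player's mean cost. We take $\zeta>1/2$, so that large games are feasible. Multipliers start at zero, and the initial logits have a density and are independent of the game.

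A **multiplier rule of order $m$** closes (3) by

$$(\dot h,\ \nu_1,\ \nu_2)=\Theta\,(h,\ a\cdot\xi,\ b\cdot\psi),\qquad h\in\mathbb R^m,\tag{4}$$

where $\Theta$ is any real matrix. Its entries are the **gains**. This covers the linearizations of damping, proportional terms, filtered derivative terms and multiplier momentum. It also covers a central controller that reads both violations and sets both prices.

### 4.2 Why low-rank feedback fails

The argument has four links.

1. Negative correlation removes all equilibria with supports smaller than a constant times $\log K$.
2. The expected number of equilibria with support size $k$ grows at most exponentially in $k$.
3. With few unstable eigenvalues, the characteristic polynomial is small on average along the imaginary axis.
4. The part of $B$ that is independent of $A$ makes that average large, except with superexponentially small probability.

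Links 3 and 4 give the following statement. Throughout, $\sigma=\sqrt{1-\rho^2}$ and $\beta=\sigma^2/10^4$.

**Proposition 1 (Low-rank feedback leaves many unstable eigenvalues).** *Fix $\rho\in(-1,1)$, $\kappa\in(0,1)$ and $C_0$. Let $\mathbb R^N=\mathbb R^{N_1}\oplus\mathbb R^{N_2}\oplus\mathbb R^{N_3}$ with $N\le2n+C_0$, and take deterministic real matrices as follows.*

- *$Q_1,Q_2$ are $N\times n$, with orthonormal columns in the first and second summand respectively.*
- *$D$ is positive diagonal and equals the identity on the third summand. On each other summand it has trace at most $n$ and at most $\beta n$ entries below $\kappa$.*
- *$E_\theta$ is affine in $\theta\in[-1,1]^q$, $q\le C_0$, with rank at most $C_0$ and norm at most $n^{C_0}$.*

*Let $A^\circ,B^\circ$ be $n\times n$ payoff matrices from the ensemble, and put*

$$J_\theta=D\Big(n^{-1/2}\big(Q_1A^\circ Q_2^\top+Q_2B^{\circ\top}Q_1^\top\big)+E_\theta\Big).$$

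*For every $\Lambda$ and all $n\ge n_0(\Lambda,\rho,\kappa,C_0)$, with probability at least $1-e^{-\Lambda n}$, every $J_\theta$ has more than $\sqrt n$ unstable eigenvalues.*

## 5 Results

All limits are as $K\to\infty$. Appendix A contains the proofs.

### 5.1 Every bounded-order remedy fails under partly opposed payoffs

**Theorem 1 (No remedy).** *Fix $\rho\in(-1,0)$, $\zeta>1/2$, $\delta\ge0$ and $m$, and put $\gamma=2|\rho|/(1-|\rho|)$.*

*(a) Consider the event that some equilibrium has fewer than three unstable eigenvalues under some rule of order $m$ with gains at most $\log K$ in absolute value. Its probability is $K^{-\gamma+o(1)}$. The probability that the plain learner has a stable equilibrium is also $K^{-\gamma+o(1)}$.*

*(b) For any fixed parameters of (1), the probability that its strategies converge is at most $K^{-\gamma+o(1)}$.*

In (a) the rule may be chosen after seeing both the game and the equilibrium. Part (b) concerns the nonlinear discrete update, including its clipping, and does not require a small step.

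### 5.2 The proportional term has stable equilibria at every other correlation

**Theorem 2 (Regime diagram).** *Fix $\zeta\in(1/2,1)$, $\delta=0$ and $\rho\in\{-1\}\cup[0,1]$. With probability tending to one, the game has an equilibrium that meets both budgets and is stable for all $k_p,\tau>0$.*

Table 1: Limiting probability that a fixed proportional term has a stable equilibrium, for $1/2<\zeta<1$.

| Correlation | Limit | Reason |
|---|---|---|
| $\rho=-1$ | 1 | a binding budget damps every mode |
| $-1<\rho<0$ | 0 | small supports are absent and large ones are unstable |
| $\rho=0$ | 1 | stable mixed equilibria with supports of sizes three and two |
| $0<\rho\le1$ | 1 | affordable pure equilibria |

At $\rho=0$ the remedy makes a real difference. The plain linearization has trace zero, so its stable equilibria are pure. The expected number of affordable pure equilibria tends to $(\zeta-\tfrac12)^2$. At the peak cell $\zeta=0.75$ of Anonymous (2027), the proportional term therefore raises the limiting probability of a stable equilibrium within budget from at most $1/16$ to one.

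## 6 CONCLUSION

In large random games, multiplier remedies fail at every correlation strictly between zero-sum and independent payoffs, and tuning a bounded-order rule does not repair them. The proportional term has stable equilibria at both ends of that interval.

The results have three limits. Theorem 2 proves local stability and does not measure basins of attraction. Theorem 1 proves non-convergence without deciding between cycles and chaos. Both are asymptotic and make no numerical claim at eight actions. Rules whose order grows with $K$, and changes to the strategy step such as optimism, lie outside Theorem 1.

## AI USE AND REPRODUCIBILITY STATEMENT

An AI system produced this paper and its proofs. No claim relies on simulation or computer algebra.

## References

Anonymous. Binding budgets destabilize primal-dual learning in random games. Under review at ICLR, 2027.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

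I. Bárány, S. Vempala, and A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms*, 31, 2007.

G. Ben Arous, Y. Fyodorov, and B. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 118, 2021.

G. Ben Arous and O. Zeitouni. Large deviations from the circular law. *ESAIM: Probability and Statistics*, 2, 1998.

J. Berg and M. Weigt. Entropy and typical properties of Nash equilibria in two-player games. *Europhysics Letters*, 48, 1999.

H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

V. Centorrino, R. Hoteit, E. Balta, and J. Lygeros. SPPID: Saddle-point PID for constrained optimization. arXiv:2609.31086, 2026.

T. Galla and J. D. Farmer. Complex dynamics in learning complicated games. *PNAS*, 110, 2013.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5, 2000.

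S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93, 2003.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 51, 2005.

Y. Rinott and M. Scarsini. On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior*, 33, 2000.

P. Śniady. Random regularization of Brown spectral measure. *Journal of Functional Analysis*, 193, 2002.

A. Stooke, J. Achiam, and P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*, 2020.

T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. *Annals of Probability*, 38, 2010.

S. Toonsi and J. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. *NeurIPS*, 2023.

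E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos, and G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. *NeurIPS*, 2023.

## A PROOFS

Appendices A.2 and A.3 prove Proposition 1. Appendix A.4 counts equilibria, and Appendices A.5 and A.6 prove the two theorems.

### A.1 Setting and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{vol}(v_1,\dots,v_L)$ for the square root of the Gram determinant. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change between lines and do not depend on $n$, $k$ or $K$.

In A.2 and A.3, an event is **negligible** if for every $\Lambda$ its probability is at most $e^{-\Lambda n}$ for large $n$, uniformly in the deterministic data. A union of $e^{O(n)}$ negligible events is negligible.

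**Lemma 1 (Negative moments).** *Let $v$ be a Gaussian vector in a real Euclidean space, with mean $v_0$ and covariance of norm at most $1$ and trace at least $d\ge1$. Then $\mathbb E|v|^{-1/2}\le C$. If $p>0$ and $d\ge p+2$, then*

$$\mathbb E|v|^{-p}\le(|v_0|^2+d-p-2)^{-p/2}.$$

*Proof.* Diagonalize the covariance and use $1+2ts\ge(1+2t)^s$ for $s\in[0,1]$. This gives

$$\mathbb Ee^{-t|v|^2}\le(1+2t)^{-d/2}e^{-t|v_0|^2/(1+2t)}.$$

Insert this in $\Gamma(p/2)|v|^{-p}=\int_0^\infty t^{p/2-1}e^{-t|v|^2}dt$. The first claim follows at once. For the second, the substitution $w=t/(1+2t)$ turns the bound into

$$\int_0^{1/2}w^{p/2-1}(1-2w)^{(d-p-2)/2}e^{-w|v_0|^2}dw,$$

and $1-2w\le e^{-2w}$. □

In particular, Lemma 1 applies to the distance from a shifted real standard Gaussian vector to a complex subspace of codimension at least $d$.

### A.2 Few unstable eigenvalues force a small average

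Fix $R\ge1$. Let $\langle\cdot\rangle$ denote the average over $s=i\omega$, where $\omega$ has the Cauchy density $R/(\pi(R^2+\omega^2))$. The Poisson formula gives, for every $z\in\mathbb C$,

$$\langle\log|s-z|\rangle=\log\big|R+|\operatorname{Re}z|+i\operatorname{Im}z\big|\ \ge\ \log R.\tag{5}$$

Write $\chi_\theta(s)=\det(s-J_\theta)$.

**Lemma 2 (Upper bound).** *There is a deterministic set $\mathcal N$ of $e^{O(n)}$ parameters for which the following holds outside a negligible event. If some $J_\theta$ has at most $\sqrt n$ unstable eigenvalues, then some $\theta'\in\mathcal N$ satisfies*

$$\langle\log|\chi_{\theta'}|\rangle\le N\log R+8n/R^2.$$

*Proof.* Put $\tilde J_\theta=D^{-1/2}J_\theta D^{1/2}$, which has a factor $D^{1/2}$ on each side. Obtain $\bar J$ from it by deleting $E_\theta$ and replacing the entries of $D$ above $n^{1/4}$ by zero. Then $\operatorname{tr}\bar J=0$, and $\tilde J_\theta-\bar J$ has rank $O(n^{3/4})$.

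The Frobenius norm of each of the two nonzero blocks of $\bar J$ has mean at most $\sqrt n$ and is $n^{-1/4}$-Lipschitz in the Gaussian entries. By Gaussian concentration, outside a negligible event $\|\bar J\|_F^2\le9n$ and $\|A^\circ\|,\|B^\circ\|\le n$. All $\tilde J_\theta$ then have norm polynomial in $n$.

Let $R'\in[R,R+1/n]$. We bound $|\det Y|^2$ by $\det(Y^\top Y+R^{-2}I)$ for $Y=I-\tilde J_\theta/R'$. By interlacing of singular values, replacing $\tilde J_\theta$ by $\bar J$ changes the logarithm of this bound by $O(n^{3/4}\log n)$. Since $\log\det M\le\operatorname{tr}(M-I)$ for positive definite $M$,

$$2\log|\det(I-J_\theta/R')|\le(9n+N)/R^2+o(n)\le12n/R^2.$$

Choose $R'$ at distance at least $cn^{-2}$ from every eigenvalue $z$. If $\operatorname{Re}z\le0$, then (5) is at most $\log|R'-z|$. For an unstable eigenvalue it exceeds $\log|R'-z|$ by at most $O(\log n)$. Summing gives

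$$\langle\log|\chi_\theta|\rangle\le N\log R+7n/R^2.$$

It remains to pass to a net. The singular values $\sigma_j$ of every $\tilde J_\theta$ satisfy $\prod_j(1+\sigma_j)\le C^n$, by interlacing and the Frobenius bound. Differentiating the determinant therefore gives

$$|\chi_{\theta'}(i\omega)-\chi_\theta(i\omega)|\le\Delta\,|R+i\omega|^N,\qquad\Delta=C^n|\theta-\theta'|.$$

Now use $\log(1+w)\le2Nw^{1/(2N)}$ and Hölder's inequality over the $N$ roots of $\chi_\theta$:

$$\langle\log|\chi_{\theta'}|\rangle-\langle\log|\chi_\theta|\rangle\le2N\Delta^{1/(2N)}\sup_z\Big\langle\frac{|R+s|^{1/2}}{|s-z|^{1/2}}\Big\rangle\le CN\Delta^{1/(2N)}.$$

A net of mesh $e^{-C'n}$ with $C'$ large makes this at most $n/R^2$. □

### A.3 Independent payoff noise forces a large average

Fix $\theta$ and write $B^{\circ\top}=\rho A^{\circ\top}+\sigma G$, where $G$ is standard Gaussian and independent of $A^\circ$.

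The singular values of $A^\circ/\sqrt n$ have limiting density $\sqrt{4-w^2}/\pi$ on $[0,2]$. Fixed deviations of their empirical distribution have probability at most $e^{-cn^2}$ (Guionnet & Zeitouni, 2000). Hence, outside a negligible event:

- $A^\circ$ is invertible and $\|A^\circ\|\le n$;
- at least $6\beta n$ of its singular values are at most $\sigma\sqr t{\beta n}/8$;
- at most $\beta n$ of them are below $\beta\sqrt n$.

We condition on such an $A^\circ$.

Let $J^\flat$ be $J_\theta$ with $G=0$, and put $H(s)=\sigma n^{-1/2}Q_1^\top(s-J^\flat)^{-1}DQ_2$. Define

$$f(s)=\frac{\chi_\theta(s)}{\det(s-J^\flat)}=\det(I-GH(s)),\qquad F(G)=\langle\log|f|\rangle.$$

By (5),

$$\langle\log|\chi_\theta|\rangle\ge N\log R+F(G).\tag{6}$$

**Structure of $H$.** Put $D_i=Q_i^\top DQ_i$ and $W=\sigma D_1A^\circ D_2/n$. The matrix $V=\sigma n^{-1/2}(s-J^\flat)^{-1}DQ_2$ satisfies

$$sH=n^{-1/2}D_1A^\circ Q_2^\top V+Q_1^\top DE_\theta V,$$
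$$sQ_2^\top V=n^{-1/2}D_2(\rho A^{\circ\top}H+\sigma I)+Q_2^\top DE_\theta V.$$

Eliminating $Q_2^\top V$ gives

$$\big(s^2-\tfrac\rho\sigma WA^{\circ\top}\big)H(s)\equiv W\pmod{\mathcal E}.\tag{7}$$

Here $\mathcal E$ is a real subspace of dimension at most $2C_0$ that does not depend on $s$ or $G$. The congruence means that the columns of the difference lie in its complex span.

Each $D_i$ has at most $\beta n$ eigenvalues below $\kappa$. So $W$ has at most $3\beta n$ singular values below $c_0/\sqrt n$, where $c_0=\sigma\kappa^2\beta$. Intersect three subspaces:

- the span of the right singular vectors of $W$ with singular value at least $c_0/\sqrt n$;
- the span of those of $A^\circ$ with singular value at most $\sigma\sqrt{\beta n}/8$;
- $W^\top\mathcal E^\perp$.

The intersection has dimension at least $3\beta n-2C_0$, so it contains a subspace $\mathcal G$ of dimension $j=\lceil\beta n\rceil$. By (7), every unit vector $e\in\mathcal G$ satisfies $e^\top=z^\top H(i\omega)$ with $z=-\omega^2W^{-\top}e-\frac\rho\sigma A^\circ e$, and

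$$|z|\le\frac{\sqrt j}8\Big(1+\frac{\omega^2}{\omega_0^2}\Big),\qquad\omega_0^2=\frac{c_0\sqrt\beta}8<1.\tag{8}$$

**Lemma 3 (All but a few rows).** *Let $p\ge1$ be an integer and $\ell=p+2\le h\le n$. Let $e_1,\dots,e_n$ be a real orthonormal basis and $H$ a complex matrix. Suppose that $e_i^\top=z_i^\top H$ with $|z_i|\le\varrho$ for $i\le h$. If $\mathcal F$ is generated by the rows $e_i^\top G$ with $i>\ell$, then*

$$\mathbb E\Big(\mathbb E\big[|\det(I-GH)|^{-1/2}\mid\mathcal F\big]\Big)^{2p}\le C_p\Big(\frac{\varrho^h}{\sqrt{(h-\ell)!}}\Big)^p.$$

*Proof.* First let $H$ be invertible, and put $Z=H^{-1}$ and $r_i=e_i^\top(Z-G)$. Then

$$|\det(I-GH)|=\frac{\prod_id_i}{|\det Z|},$$

where $d_i$ is the distance from $r_i$ to the span of $r_{i+1},\dots,r_n$. Given those later rows, Lemma 1 gives $\mathbb Ed_i^{-1/2}\le C$, and $\mathbb Ed_i^{-p}\le(i-\ell)^{-p/2}$ for $i>\ell$. The left side of the claim is therefore at most

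$$C_p\,|\det Z|^p\,((h-\ell)!)^{-p/2}\ \mathbb E\operatorname{vol}(r_{h+1},\dots,r_n)^{-p}.$$

As a function of one row, this volume is proportional to the distance to a subspace of codimension greater than $p+2$. By Lemma 1, deleting the noise from that row can only increase the expectation. Delete it from each row in turn. By Hadamard's inequality, the last $n-h$ rows of $Z$ have volume at least $|\det Z|/\varrho^h$. This proves the claim.

For singular $H$, the vectors $z_1,\dots,z_h$ are still independent, so some invertible $H_1$ satisfies the same $h$ equations. Apply the result to $(1-t)H+tH_1$, let $t\to0$, and use Fatou's lemma. □

A determinant at one frequency can be made exponentially small at only exponential cost in probability. The next lemma shows that a single row cannot do this at many frequencies together.

**Lemma 4 (Resampling one row).** *Let $e$ be uniform on the unit sphere of $\mathcal G$ and let $g$ be a standard Gaussian vector, with $e,g,G$ independent. Put $\tilde G=G+e(g-G^\top e)^\top$. For every $\varepsilon>0$, the event $F(\tilde G)\le F(G)-\varepsilon n$ is negligible.*

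*Proof.* Put $u(s)=H(I-GH)^{-1}e$ and $X=W(\frac\rho\sigma A^{\circ\top}+G)$. The rank-one determinant formula, the identity $u=H(e+Gu)$ and (7) give

$$\tilde f(s)/f(s)=1-(g-G^\top e)^\top u(s),\qquad(s^2-X)u(s)\equiv We\pmod{\mathcal E}.\tag{9}$$

Fix an integer $L$. We first show that $L$ values of $u$ are quantitatively independent.

Let $\mathcal K_i=\mathcal E+X\mathcal E+\dots+X^{i-1}\mathcal E$ and

$$\mathcal V_i=\mathcal K_{L+i}+\operatorname{span}(We,\dots,X^{i-1}We).$$

Let $r_i$ be the component of $X^iWe$ orthogonal to $\mathcal V_i$. We claim that, outside a negligible event,

$$|r_i|\ge e^{-(i+1)\sqrt n}\quad(0\le i<L),\qquad\|G\|\le n.\tag{10}$$

The spaces $\mathcal V_i$ have bounded dimension. After any one of them is projected out, $W|_{\mathcal G}$ retains at least $j/2$ singular values of size at least $c_0/\sqrt n$. The image of any shifted standard Gaussian vector, in $\mathcal G$ or in $\mathbb R^n$, thus has norm below $ne^{-\sqrt n}$ with probability at most

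$$\big(n^{3/2}e^{-\sqrt n}/c_0\big)^{j/2},$$

which is negligible. This proves the claim for $r_0$, since $e$ is independent of $\mathcal V_0$ and is a Gaussian vector divided by its norm. That norm exceeds $n$ with negligible probability.

For the later steps, fix $e$ and reveal $G$ successively on $\mathcal K_1,\dots,\mathcal K_L=\mathcal V_0,\mathcal V_1,\dots$. Each space is determined by the preceding information, because $\mathcal V_{i+1}=\mathcal V_i+X\mathcal V_i+\mathbb RWe$. Once $G$ is known on $\mathcal V_i$, both $r_i$ and $\mathcal V_{i+1}$ are known, while $Gr_i/|r_i|$ is still standard Gaussian. Moreover, $r_{i+1}$ is the component of $Xr_i$ orthogonal to $\mathcal V_{i+1}$. The same estimate therefore proves (10).

Now draw $\omega_1,\dots,\omega_L$ independently from the Cauchy law. Put $w_l=-\omega_l^2$, $u_l=u(i\omega_l)$ and $P=\prod_l(w_l-X)$. By (9),

$$Pu_l\equiv\prod_{l'\ne l}(w_{l'}-X)\,We\pmod{\mathcal K_L}.$$

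The coefficient matrix of these $L$ polynomials in $X$ has determinant $\pm\prod_{l<l'}(w_l-w_{l'})$. Projecting out $\mathcal K_L$ gives

$$\|P\|^L\operatorname{vol}(u_1,\dots,u_L)\ge\prod_{l<l'}|w_l-w_{l'}|\prod_{i<L}|r_i|.$$

Both $\log(1+\omega^2)$ and $\log|\omega^2-\omega'^2|$ are integrable under the Cauchy law. So on (10),

$$\mathbb E_\omega\log\operatorname{vol}(u_1,\dots,u_L)\ge-C_L\sqrt n.$$

Expanding the exterior product shows that some choice of a real or imaginary part of each $u_l$ has volume at least $2^{-L}\operatorname{vol}(u_1,\dots,u_L)$. The inner products of $g$ with these parts have successive conditional standard deviations whose product is that volume. Lemma 1 and (9) then give

$$\mathbb E_g\prod_l\big|\tilde f(i\omega_l)/f(i\omega_l)\big|^{-1/2}\le C_L\operatorname{vol}(u_1,\dots,u_L)^{-1/2}.$$

Multiply by $\operatorname{vol}^{1/2}$ and apply Jensen's inequality over the frequencies. On (10) this yields

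$$\mathbb E_g\exp\big(-\tfrac L2(F(\tilde G)-F(G))\big)\le e^{C_L\sqrt n}.$$

The conditional probability of the event is at most $e^{C_L\sqrt n-L\varepsilon n/2}$, and $L$ is arbitrary. □

*Proof of Proposition 1.* Put $c_1=\beta\omega_0/3$, $R=16/c_1$ and $\varepsilon=c_1/(8R)$. Take a uniformly random orthonormal basis $e_1,\dots,e_j$ of $\mathcal G$, independent of $G$, and complete it to a basis of $\mathbb R^n$. Fix $p$, and include this basis in $\mathcal F$.

Apply Lemma 3 with (8), taking $h=j$ for $|\omega|\le\omega_0$ and $h=\ell$ otherwise. Write its bound as $C_pe^{-p\,\phi(\omega)}$.

- For $|\omega|\le\omega_0$, we have $e^{-\phi}\le(\sqrt j/4)^j/\sqrt{(j-\ell)!}\le j^{\ell/2}2^{-j}$.
- For other $\omega$, we have $\phi\ge-C_p\log(n(1+\omega^2))$.

The interval $|\omega|\le\omega_0$ has Cauchy probability at least $\omega_0/(2R)$. Hence $\langle\phi\rangle\ge c_1n/R=8\varepsilon n$ for large $n$.

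Let $Y=\mathbb E[e^{(\langle\phi\rangle-F(G))/2}\mid\mathcal F]$. Jensen's inequality, applied twice, gives $\mathbb EY^{2p}\le C_p$. Let $G'$ be $G$ with its first $\ell$ rows in this basis resampled. On $\{Y\le e^{\varepsilon n}\}$, Markov's inequality gives

$$\mathbb P\big(F(G')\le5\varepsilon n\mid\mathcal F\big)\le e^{-\varepsilon n/2}\le\tfrac12.$$

Since $G$ and $G'$ are independent given $\mathcal F$,

$$\mathbb P\big(F(G)\le4\varepsilon n\big)\le C_pe^{-2p\varepsilon n}+2\,\mathbb P\big(F(G)\le F(G')-\varepsilon n\big).$$

Pass from $G'$ to $G$ one row at a time. Each consecutive pair has the law in Lemma 4, so the last event is negligible. As $p$ is arbitrary, the event $F(G)\le4\varepsilon n$ is negligible.

Finally, $4\varepsilon=8/R^2$. By (6) and a union bound, outside a negligible event no member of $\mathcal N$ satisfies the conclusion of Lemma 2. □

### A.4 Counting equilibria

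Put $\alpha=\min(\zeta-\frac12,1)/3$, and call an action **cheap** if its net cost is at most $-\alpha$. Except with probability $e^{-cK}$, each player has at least $\alpha K$ cheap actions. Almost surely each player's net costs are distinct and avoid $0$ and $\delta\lambda_{\max}$. From now on we condition on such costs.

In this subsection $-1<\rho<0$. Choose $M$ so that some payoff exceeds $M\sqrt{\log K}$ in absolute value with probability $O(K^{-\gamma})$. An equilibrium is **tame** if no payoff in its $S\times T$ block does so.

At an equilibrium $(Ay)_S\in\operatorname{span}(\mathbf 1,a_S)$. So $y$ lies in the kernel of a Gaussian matrix with at least $|S|-2$ rows and $|T|$ columns. Together with the symmetric statement, this gives $\big||S|-|T|\big|\le1$ almost surely. Put $k=\min(|S|,|T|)$ and $n=k-1$.

Fix $S,T$ and one alternative in (2) for each player. These two equations and $\sum x_i=\sum y_j=1$ define an affine space of points $z=(x,y,\lambda,\mu,u,v)$, where $u,v$ stand for the maximal penalized payoffs. The space is empty or has dimension $|S|+|T|$. Equilibria are zeros of

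$$\Xi(z)=\big((Ay-\lambda a)_S-u\mathbf 1,\ (B^\top x-\mu b)_T-v\mathbf 1\big).$$

Tame equilibria lie in the region $\mathcal Z$ where $x,y>0$, the multipliers lie in $[0,\lambda_{\max}]$ and satisfy (2), and $|u|,|v|\le C\sqrt{\log K}$.

The Gaussian vector $\Xi(z)$ is nondegenerate. Write $p_z$ for its density at zero. Almost surely all zeros are regular, and the Kac–Rice formula states that

$$\mathbb E\sum_{\Xi(z)=0}\Psi(z,A,B)=\int p_z\,\mathbb E\big[|\det\Xi'|\,\Psi\mid\Xi(z)=0\big]\,dz\tag{11}$$

for weights $\Psi\ge0$ (Azaïs & Wschebor, 2009, Chapter 6). Both sides are measures in $(z,A,B)$, so Borel weights are allowed.

Put $t_i=(u+\lambda a_i)/|y|$ and $t'_j=(v+\mu b_j)/|x|$. Independently of the block, no unused action is better with probability

$$q_z=\prod_{i\notin S}\Phi(t_i)\prod_{j\notin T}\Phi(t'_j).$$

Choose matrices $O_1,O_2$ with $n$ orthonormal columns in $\mathbb R^S\cap x^\perp$ and $\mathbb R^T\cap y^\perp$. The **core** is $A^\circ=O_1^\top A_{ST}O_2$, $B^\circ=O_1^\top B_{ST}O_2$. It is independent of the **remainders** $A_{ST}-O_1A^\circ O_2^\top$ and $B_{ST}-O_1B^\circ O_2^\top$. These have rank at most three and determine $\Xi(z)$. The conditioning in (11) therefore leaves the core distributed as an $n\times n$ game from the ensemble.

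For $n\ge1$, call $z$ **thin** if $x$ or $y$ has more than $\beta n$ positive entries below $\kappa/n$.

**Lemma 5 (The three factors).** *For $\varepsilon\in(0,\frac12)$ there is a constant $C$, independent of $\kappa\in(0,1)$, with the following properties.*

*(a) $\mathcal Z$ has volume at most $C^kk^{-2k}\log K$. Its thin part has volume at most $\kappa^{\beta n-2}$ times this bound.*

*(b) For tame blocks, $|\det\Xi'|$ is bounded by a function of the core whose $L^2$ norm is at most $C^kk^k(\log K)^C$.*

*(c) Summing over all supports with the given $k$,*

$$\sum_{S,T}\sup_{\mathcal Z}p_zq_z\le C^kk^k(\log K)^C(k/K)^{(1-\varepsilon)^3\gamma}.$$

*Proof.* (a) The admissible pairs $(x,\lambda)$ form a flat set of dimension $|S|-1$. Its volume is at most the sum of the volumes of its coordinate projections of that dimension. Each projection omits at most two coordinates of $x$. A set with $d$ nonnegative coordinates of sum at most one, of which $i$ specified ones are below $\kappa/n$, has volume at most

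$$(\kappa/n)^i/(d-i)!\le\kappa^ie^nn^{-d}.$$

Sum over the at most $2^{k+1}$ choices of small coordinates, and multiply by the factors for $(y,\mu)$ and $(u,v)$. The case $k=1$ is immediate.

(b) The determinant is at most the product of the singular values of the derivative of $\Xi$ in all $|S|+|T|+4$ variables. That matrix has norm $O(k\sqrt{\log K})$ and differs from its core part by bounded rank. By interlacing, the product is at most

$$(k\log K)^C(1+\|A^\circ\|+\|B^\circ\|)^{|S|+|T|}.$$

By Gaussian concentration, $\|A^\circ\|$ and $\|B^\circ\|$ have $L^{4k+2}$ norm $O(\sqrt k)$.

(c) The vectors $(Ay)_S/|y|$ and $(B^\top x)_T/|x|$ are standard Gaussian, with cross-covariance $\rho\,xy^\top/(|x||y|)$. Hence

$$p_z=\frac{e^{-Q}}{\sigma|y|^{|S|}|x|^{|T|}}\prod_{S}\varphi(t_i)\prod_{T}\varphi(t'_j),\qquad Q=\frac{\rho^2(s^2+s'^2)+2|\rho|ss'}{2\sigma^2},$$

where $s=(u+\lambda\,a\cdot x)/(|x||y|)$ and $s'=(v+\mu\,b\cdot y)/(|x||y|)$. Put $t_*=\sqrt{2\log(eK/k)}$ and $\bar t=(1-\varepsilon)t_*$. We split $\mathcal Z$ in two.

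*Both payoffs high.* Suppose $u/|y|\ge\bar t$ and $v/|x|\ge\bar t$. Condition (2) gives $\lambda\,a\cdot x\ge0$, so $s\ge\bar t/|x|\ge\bar t$. Likewise $s'\ge\bar t/|y|\ge\bar t$. Thus

$$Q\ge(1-\varepsilon)^2\gamma\log(K/k),\qquad Q\ge ct_*^2(|x|^{-2}+|y|^{-2}).$$

Use the first bound on $(1-\varepsilon)Q$ and the second on $\varepsilon Q$, and maximize over $|x|$ and $|y|$:

$$\frac{e^{-Q}}{|y|^{|S|}|x|^{|T|}}\le(k/K)^{(1-\varepsilon)^3\gamma}\big(C\sqrt k/t_*\big)^{|S|+|T|}.\tag{12}$$

The pair $(u/|y|,\lambda/|y|)$ lies in a square of side $O(\sqrt{k\log K})$. Cover it by $(k\log K)^C$ cells of side $1/t_*$. Within one cell, $t_i$ ranges over an interval of length $O(1/t_*)$, with upper end $t_i^+$ say. We have

$$\varphi(t_i)\le Ct_*\big(1-\Phi(t_i^+)+k/K\big).$$

Indeed, $\varphi(t_i)\le k/K$ when $|t_i|>t_*$, and otherwise it suffices to integrate $\varphi$ over $[t_i^+,t_i^++1/t_*]$. Expanding a product over all $K$ actions now gives, for $d\in\{k,k+1\}$,

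$$\sum_{|S|=d}\ \sup_{\text{cell}}\ \prod_S\varphi(t_i)\prod_{S^c}\Phi(t_i)\le(Ct_*)^d(1+k/K)^K\le(Ct_*)^de^k.$$

Sum over cells, and do the same for $T$. The powers of $t_*$ cancel those in (12).

*One payoff low.* Suppose $u/|y|<\bar t$; the other case is symmetric. The maximum of the Gaussian density gives $p_z\le C^kk^k$, and there are at most $3(eK/k)^{3k}$ support pairs. This suffices when $k+1>\alpha K/2$.

Otherwise, at least $\alpha K/2$ unused cheap actions have $t_i<\bar t$. Since $1-\Phi(\bar t)\ge c(k/K)^{1-\varepsilon}$, we get $q_z\le e^{-ck(K/k)^\varepsilon}$. Finally,

$$(eK/k)^{3k}e^{-ck(K/k)^\varepsilon}\le C^k(k/K)^\gamma.\qquad\square$$

The lower bounds come from pure equilibria, in the manner of Rinott & Scarsini (2000).

**Lemma 6 (Pure equilibria).** *For $-1<\rho\le1$, a strict pure Nash equilibrium in cheap actions exists with probability at least $\big(1+o(1)+K^{-2\rho/(1+\rho)+o(1)}\big)^{-1}$. With both multipliers zero, it is stable.*

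*Proof.* A given action pair is an equilibrium with probability $P_K=\mathbb E[(\Phi(A_{11})\Phi(B_{11}))^{K-1}]$. Restricting both payoffs to their top $1/K$ tail gives $P_K\ge K^{-2/(1+\rho)+o(1)}$. So the number $Z$ of cheap equilibria has $\mathbb EZ\ge K^{2\rho/(1+\rho)+o(1)}$.

Almost surely no two equilibria share a row or column. For other pairs, dropping the comparisons at the two crossing entries bounds the joint probability by $P_{K-1}^2$. Hölder's inequality gives $P_{K-1}\le P_K^{(K-2)/(K-1)}=(1+o(1))P_K$. Hence $\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ gives the bound. Such an equilibrium is strict and its linear system has dimension zero. □

### A.5 Proof of Theorem 1

**(a)** Lemma 6 gives both lower bounds, with $\Theta=0$ for the first. The plain learner is a rule of order at most two, so it suffices to bound the first probability from above for every $m$.

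Fix $\varepsilon$. By (11) and Lemma 5, the expected number of tame equilibria with a given $k$ is at most

$$C^k(\log K)^C(k/K)^{(1-\varepsilon)^3\gamma}.$$

Choose $c_2>0$ with $c_2\log C\le\varepsilon$. The sum over $k\le c_2\log K$ is at most $K^{-(1-\varepsilon)^3\gamma+\varepsilon+o(1)}$.

Now let $k>c_2\log K$. Extend (3)–(4) to $\mathbb R^S\oplus\mathbb R^T\oplus\mathbb R^m$, which only adds two zero eigenvalues. We have $\Sigma_x=\operatorname{diag}(x)(I-\mathbf 1x^\top)$ and $x^\top O_1=0$, and likewise for $y$. So $\sqrt n$ times the system matrix has the form $J_\theta$, with $D=\operatorname{diag}(nx,ny,I)$, with $Q_i$ the embedding of $O_i$, and with $\theta=\Theta/\log K$.

The term $E_\theta$ is affine in $\theta$, has bounded rank, and depends on the payoffs only through the remainders. For tame blocks its norm is polynomial in $n$, because $\log K<k/c_2$. If $z$ is not thin, Proposition 1 therefore applies conditionally on the remainders.

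Use Lemma 5(a) for thin points, and Cauchy–Schwarz with Lemma 5(b) for the others. The expected number of tame equilibria with this $k$ and fewer than three unstable eigenvalues under some admissible rule is at most

$$C^k(\log K)^C\big(\kappa^{\beta n-2}+e^{-\Lambda n/2}\big).$$

The constant $C$ depends on neither $\kappa$ nor $\Lambda$. Taking $\kappa$ small and $\Lambda$ large makes the sum over $k>c_2\log K$ at most $K^{-\gamma}$. Add the probabilities of exceptional costs and payoffs, and let $\varepsilon\to0$.

**(b)** *A converging run tends to an equilibrium.* Suppose $(x_t,y_t)\to(x,y)$. The multiplier $\lambda_t$ converges in each of three cases.

- If $\delta>0$, its update is a contraction with converging input.
- If $\delta=0$ and $a\cdot x\ne0$, it eventually stays at a bound.
- If $\delta=0$ and $a\cdot x=0$, then $x$ uses two actions with distinct costs. The increments of their log-ratio tend to zero, so the price in the strategy step converges. That price differs from $\lambda_{t+1}$ by at most $k_p|a\cdot x_t|\to0$.

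In each case the limit satisfies (2) and equals the limiting price. The same holds for $\mu$. No action has a higher limiting penalized payoff than a used action, since their probability ratio would diverge.

*The update is eventually smooth.* By (11), almost surely no equilibrium has a multiplier that is at a bound and also satisfies the first alternative of (2), because such points have zero volume. So along a converging run, each multiplier is eventually constant at a bound or never clipped. The run then follows a smooth map of the strategies and at most two multipliers.

On the invariant face given by the supports, the derivative of this map is $I+\eta J$. Here $J$ is (3) closed, for each interior multiplier, by

$$\dot h=\tau(a\cdot\xi-\delta h),\qquad\nu_1=(1-\tau\eta\delta)h+(k_p+\tau\eta)\,a\cdot\xi,$$

and its counterpart for player 2. This is a rule of order at most two. Outside the event in (a) with $m=2$, the derivative thus has at least three eigenvalues of modulus greater than one.

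Consider two orbits that remain close to the fixed point. Their difference cannot lie in the unstable cone, where it would grow geometrically. So the points whose orbits remain close lie in a Lipschitz graph of codimension at least three. Dropping the two or fewer multiplier coordinates leaves a null set of strategy pairs. There are almost surely finitely many equilibria. Hence every converging run visits a null set of strategy pairs that depends only on the game.

*Almost no run visits that set.* Fix a time $t$ and the outcome (lower bound, no clipping, upper bound) of every projection up to time $t$. The resulting formula for the time-$t$ logits, modulo constants, is real-analytic in the initial logits, payoffs and costs on the whole Euclidean space. It is the identity in the logits when payoffs and costs vanish. So its Jacobian in the logits is nonzero almost everywhere.

For almost every game, preimages of null sets under this map are therefore null. There are countably many times and clipping patterns, which completes the proof. □

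### A.6 Proof of Theorem 2

Lemma 6 covers $\rho>0$. For the other cases we use the following criterion (Wang & Chizat, 2023, Theorem 2.1). Let $\Omega$ be antisymmetric and $\mathsf R$ positive semidefinite. If no complex eigenvector of $\Omega$ lies in $\ker\mathsf R$, then all eigenvalues of $\Omega-\mathsf R$ have negative real part.

Write $\Sigma_x=F_xF_x^\top$, where $F_x$ has $|S|-1$ columns, and likewise for $y$. We use the coordinates $\xi=F_x\xi'$ and $\psi=F_y\psi'$.

**Zero-sum games.** An equilibrium exists by the minimax theorem.

*Some multiplier is interior.* Let $x^c,y^c$ be uniform on the cheap actions. With probability tending to one, all entries of $Ay^c$ and $A^\top x^c$ have absolute value at most $\epsilon=C\sqrt{\log K/K}$. Comparing with the deviations $x^c$ and $y^c$ gives

$$\alpha\lambda-\epsilon\le x^\top Ay\le\epsilon-\alpha\mu.$$

So both multipliers are below $\lambda_{\max}$.

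If both were zero, $x$ would be the optimal strategy $x^u$ of the game without budgets. This strategy is almost surely unique and is independent of the costs. It satisfies $A^\top x^u\ge-\epsilon\mathbf 1$.

For fixed $x$, the average negative part of the entries of $A^\top x$ has mean $|x|/\sqrt{2\pi}$. By symmetrization and contraction (Ledoux & Talagrand, 1991), its largest deviation over the simplex has expectation at most

$$4\,\mathbb E\|K^{-1}A\mathbf 1\|_\infty\le C\sqrt{\log K/K}.$$

Thus $|x^u|\to0$, and $c_x\cdot x^u\to1$, in probability. Since $d_x\to\zeta<1$, the strategy $x^u$ breaks the budget, which contradicts (2). So with probability tending to one some multiplier is interior. Relabel the players so that it is $\lambda$.

*Such an equilibrium is almost surely stable.* Put $U=\mathbb R^S\cap a^\perp$. Put $V=\mathbb R^T\cap b^\perp$ if $\mu>0$, and $V=\mathbb R^T$ otherwise. Let $U_0,V_0$ be their sum-zero subspaces. Then $x\in U$, $y\in V$, and

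$$\xi^\top Ay=0=x^\top A\psi\qquad(\xi\in U_0,\ \psi\in V_0).\tag{13}$$

Almost surely $A$ has full rank on $U_0\times V$, $U\times V_0$ and $U_0\times V_0$. Hence $\dim U=\dim V$, so $|S|-|T|\in\{0,1\}$ and $A$ is invertible on $U_0\times V_0$.

The triples $(x,y,A)$ satisfying (13) form a vector bundle over the positive strategy pairs in $U\times V$, of total dimension $K^2$. Its null sets therefore project to null sets of games. Within a fibre, the unused payoff entries and the matrix $P=F_x^\top AF_y$ are unconstrained. So almost surely no unused action ties. Also $b\cdot y\ne0$ when $\mu=0$, since equality defines a null set of the base. The equilibrium is thus strict.

For the same reason, $(F_x^\top a,0)$ is almost surely a cyclic vector of

$$\Omega_0=\begin{pmatrix}0&P\\-P^\top&0\end{pmatrix}.$$

Indeed, cyclicity is the nonvanishing of a polynomial in $P$. After rotating $F_x^\top a$ onto the first axis, it holds for the $P$ that joins $\xi'_1,\psi'_1,\xi'_2,\dots$ in a path.

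After scaling the multipliers by $\tau^{-1/2}$, the linearization is $\Omega-\mathsf R$, where $\mathsf R$ consists of the proportional terms. Take an eigenvector of $\Omega$ in $\ker\mathsf R$, with eigenvalue $s$. It has $\xi\in U_0$, $\psi\in V_0$ and $sh=0$.

- If $s\ne0$, then $h=0$. This gives an eigenvector of $\Omega_0$ orthogonal to a cyclic vector, which is impossible.
- If $s=0$, invertibility on $U_0\times V_0$ gives $\xi=\psi=0$, and then $h=0$.

The criterion therefore gives stability for all $k_p,\tau>0$.

**Independent payoffs.**

*A stable configuration.* Consider a strict equilibrium with $|S|=3$, $|T|=2$, $\lambda$ interior and $\mu=0$. Choose $F_x$ so that $F_x^\top a$ lies on the first axis. Let $\Delta_A,\Delta_B\in\mathbb R^3$ be the first column minus the second in $A_{ST}$ and $B_{ST}$.

The linearization is tridiagonal in $(h,\xi'_1,\psi',\xi'_2)$. Its only nonzero diagonal entry is negative and sits at $\xi_1'$. Suppose that $F_x^\top\Delta_A$ and $F_x^\top\Delta_B$ have strictly opposite signs in both coordinates. A diagonal rescaling then makes the off-diagonal part antisymmetric, with all three links nonzero.

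An eigenvector of that part with $\xi_1'=0$ must vanish. For a nonzero eigenvalue we get $h=0$, then $\psi'=0$, then $\xi_2'=0$. For eigenvalue zero we get $\psi'=\xi_2'=0$, then $h=0$. So the equilibrium is stable for all $k_p,\tau>0$.

Put $a^0=(-\alpha/2,0,\alpha/2)$ and $x^0=\mathbf 1/3$. Fix $\Delta^0\perp\mathbf 1$ such that both coordinates of $F_{x^0}^\top\Delta^0$ are nonzero, and fix a small $\varepsilon$. Let $S$ range over the triples whose net costs are within $\varepsilon^2$ of $a^0$. With probability tending to one there are at least $cK^3$ of them. Let $T$ range over the pairs of cheap actions of player 2. Define two events:

- $\mathcal A_{ST}$: the maximizers of $Ay-\lambda a$ are exactly $S$, for some $\lambda\in(0,\lambda_{\max})$ and some $y$ on $T$ with entries at least $1/4$. Also $\Delta_A$ is within $\varepsilon$ of $\Delta^0$ modulo $\mathbf 1$.
- $\mathcal B_{ST}$: the maximizers of $B^\top x$ are exactly $T$, for some $x$ on $S$ within $\varepsilon$ of $x^0$ with $a\cdot x=0$. Also $\Delta_B$ is within $\varepsilon$ of $-\Delta^0$.

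By continuity, the two events together give a stable equilibrium. Let $Z$ count the pairs $(S,T)$ for which both hold.

*First moment.* Define $t$ by $1-\Phi(t)=1/K$, so that $\varphi(t)\sim t/K$.

With probability at least $c$, $\Delta_B$ is within $\varepsilon^2$ of $-\Delta^0$. The equations $\mathbf 1\cdot x=1$ and $a\cdot x=\Delta_B\cdot x=0$ then determine a suitable $x$. The mean of the two columns is independent of $\Delta_B$. Its inner product with $x/|x|$ exceeds $t$ with probability $1-\Phi(\sqrt2t)\ge ct/K^2$. All other columns stay below $t$ with probability at least $c$. So $\mathbb P(\mathcal B_{ST})\ge ct/K^2$.

For $\mathcal A_{ST}$, split $\mathbb R^3$ into the plane spanned by $\mathbf 1,a_S$ and its unit normal $\mathbf n$. With probability at least $c$, the row $\mathbf n^\top A_{ST}$ is close to $(\mathbf n\cdot\Delta^0)(1,-1)/2$. It is then orthogonal to a unit vector $\hat y$ close to $(1,1)/\sqrt2$. Given this row, the planar components of $A_{ST}\hat y$ and $A_{ST}\hat y^\perp$ are independent standard Gaussian vectors.

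The first of these equals $t_0\mathbf 1+t_1a_S$ with $t_0\in[t,t+1/t]$ and $t_1\in(0,1/t]$ with probability at least $ct^{-2}e^{-3t^2/2}\ge ct/K^3$. The second then places $\Delta_A$ as required with probability at least $c$. Each other row satisfies $(A\hat y)_i<t_0+t_1a_i$ with probability at least $1-C/K$. Take $y\propto\hat y$ and $\lambda=t_1|y|$. This shows $\mathbb P(\mathcal A_{ST})\ge ct/K^3$.

Since $A$ and $B$ are independent, $\mathbb EZ\ge ct^2\to\infty$.

*Second moment.* The two events depend only on the columns $T$ of $A$ and the rows $S$ of $B$. So pairs with $S\cap S'=T\cap T'=\emptyset$ are independent. Every other pair of distinct candidates satisfies

$$\text{(I) }S\cap S'\ne\emptyset,\ T\ne T',\qquad\text{or}\qquad\text{(II) }T\cap T'\ne\emptyset,\ S\ne S'.$$

Fix a small $\varepsilon_1$ and put $\bar t=(1-\varepsilon_1)\sqrt{2\log K}$. Outside an event of probability $e^{-K^c}$, two facts hold for both $A$ and $B^\top$.

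- For every unit vector on at most three columns, some cheap row earns at least $\bar t$. This follows from a net of mesh $K^{-2}$.
- For every set of at most three columns, at most $K^{3\varepsilon_1}$ rows have norm at least $\bar t$ on that set. This is a binomial tail bound.

Under $\mathcal A_{ST}$, each row of $S$ earns at least as much against $y$ as every cheap row, so it earns at least $\bar t$ against $y/|y|$. The corresponding statement holds under $\mathcal B_{ST}$. Hence each $T$ has at most $K^{9\varepsilon_1}$ sets $S$ with $\mathcal A_{ST}$, and each $S$ has at most $K^{6\varepsilon_1}$ sets $T$ with $\mathcal B_{ST}$.

If $T\ne T'$, the angle between $y$ and $y'$ is bounded below. A row shared by $S$ and $S'$ then has norm at least $(1+c_3)\sqrt{2\log K}$ on $T\cup T'$, where $c_3>0$ does not depend on the small $\varepsilon_1$. For fixed $T,T'$, such a row exists with probability at most $K^{-c_3}$. The same holds for a shared column when $S\ne S'$.

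By exchangeability of columns, $\mathbb P(\mathcal A_{ST}\cap\mathcal A_{S'T'})$ depends on $(T,T')$ only through one of finitely many order patterns. For each pattern, first sum the $\mathcal B$ probabilities over $(T,T')$, and then sum the $\mathcal A$ probabilities over $(S,S')$. The factor $K^{-c_3}$ enters the first sum in case (II) and the second in case (I). The total is $O(K^{30\varepsilon_1-c_3})=o(1)$ for small $\varepsilon_1$.

Thus $\operatorname{Var}Z\le\mathbb EZ+o(1)$, and Chebyshev's inequality gives $\mathbb P(Z>0)\to1$. □
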